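\documentclass[11pt, a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, mathrsfs}
\usepackage[margin=3.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\J}{\mathscr{J}_T}
\newcommand{\Uad}{\mathfrak{U}_{\mathrm{ad},T}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[A short proof of ordered sparsity]{A short proof of ordered sparsity for neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

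\begin{document}

\begin{abstract}
Esteve-Yag\"ue and Geshkovski showed that when a neural ODE is trained with a time-integrated risk, an $\ell^1$ penalty and an amplitude constraint, every optimal control saturates the constraint up to a stopping time and vanishes afterwards. They also bounded this time and the risk attained there. We derive all of these conclusions from one inequality, which estimates the cost of running along a given trajectory at a different speed and then stopping. Its proof is an integration by substitution. No approximation, induction or Gr\"onwall estimate is needed, and the loss only has to be continuous.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small\textbf{Keywords.} Neural ODEs; Optimal control; Sparsity; Change of time; Turnpike property.}

{\small\textbf{AMS Subject Classification.} 49J15; 49J30; 68T07.}

\section{Introduction}

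\subsection{Motivation}
A residual neural network whose parameters all vanish beyond some layer can be cut at that layer without changing its output. It is therefore useful to know which training objectives produce this \emph{ordered} sparsity, and how many layers survive. In continuous time, an answer was given by Esteve-Yag\"ue and Geshkovski \cite[Theorem 2.1]{EG}. The purpose of this note is to give a simpler proof of their theorem.

\subsection{An optimal control perspective}
In the neural ODE model of supervised learning \cite{E, HR, Chen}, time plays the role of depth. Given labeled samples $\{x^{(i)},y^{(i)}\}_{i=1}^n\subset\R^d\times\mathcal{Y}$, one moves each input $\bx_i(0)=x^{(i)}$ by an equation such as
\begin{equation}\label{eq:examples}
\dot{\bx}_i=w(t)\sigma(\bx_i)+b(t)
\qquad\text{or}\qquad
\dot{\bx}_i=\sigma\big(w(t)\bx_i+b(t)\big).
\end{equation}
The activation $\sigma\in\mathrm{Lip}(\R)$ acts on each coordinate, and all samples share the control $u=(w,b)$. The fit of the stacked state $\bx=(\bx_1,\dots,\bx_n)$ is measured by the empirical risk
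\begin{equation}\label{eq:risk}
\E(\bx)=\frac1n\sum_{i=1}^n\mathrm{loss}\big(P\bx_i,y^{(i)}\big),
\end{equation}
where $P:\R^d\to\R^m$ is a fixed affine map. The problem studied in \cite{EG} is to minimize the integral of $\E(\bx(t))+\|u(t)\|_1$ over $[0,T]$, subject to $\|u(t)\|_1\leqslant M$.

\subsection{Our contributions}
The mechanism identified in \cite{EG} is that an unsaturated control can be played faster at no extra penalty, so that the state reaches its best position sooner. There, the acceleration is performed by a constant factor on one interval at a time. Since the set of unsaturated times is only measurable, most of the proof is spent on reducing to finitely many intervals and controlling the resulting errors.

We let the acceleration factor be a measurable function of time. The competitor then follows exactly the same curve as the optimal state, and there are no errors to control. The outcome is a single inequality (Lemma \ref{lem:clock}), which we use twice.
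\begin{itemize}
\item Applied to the optimal control, it gives saturation before the stopping time and vanishing after it, both at once.
\item Applied to an interpolating control, it gives all four quantitative bounds.
\end{itemize}

\subsection{Outline}
\textbf{Section \ref{sec:main}} states the theorem and compares it with earlier work. \textbf{Section \ref{sec:proofs}} contains the complete proof. \textbf{Section \ref{sec:conclusion}} comments on the scope of the method.

\section{Main result}\label{sec:main}

\subsection{Setup}
Fix $\bx^0\in\R^{d_x}$ and a locally bounded Borel map $\ff:\R^{d_x}\times\R^{d_u}\to\R^{d_x}$. We write the system $\dot\bx=\ff(\bx,u)$, $\bx(0)=\bx^0$, in integral form:
\begin{equation}\label{eq:ode}
\bx(t)=\bx^0+\int_0^t\ff(\bx(r),u(r))\diff r.
\end{equation}

\begin{assumption}[The dynamics]\label{ass:f}
For each bounded measurable control $u$, equation \eqref{eq:ode} has exactly one continuous solution, called the state of $u$. Moreover,
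\[
\ff(\bx,\lambda u)=\lambda\,\ff(\bx,u)\qquad\text{for all }\lambda>0\text{ and }(\bx,u)\in\R^{d_x}\times\R^{d_u}.
\]
\end{assumption}

Taking $u=0$ and $\lambda=2$ shows that $\ff(\cdot,0)\equiv0$. By the Cauchy--Lipschitz theorem, the assumption covers the systems treated in \cite{EG}. These include the stacked form of the first equation in \eqref{eq:examples}, that of the second when $\sigma$ is positively $1$-homogeneous, and driftless control-affine systems with Lipschitz vector fields.

\begin{assumption}[The risk]\label{ass:E}
The function $\E:\R^{d_x}\to[0,+\infty)$ is continuous.
\end{assumption}

This holds for \eqref{eq:risk} with the nonnegative, locally Lipschitz losses of \cite{EG}. For $T,M>0$, we minimize
\[
\J(u):=\int_0^T\Big(\E(\bx(t))+\|u(t)\|_1\Big)\diff t,
\]
where $\bx$ is the state of $u$, over the set
\[
\Uad:=\big\{u\in L^1(0,T;\R^{d_u})\colon\|u(t)\|_1\leqslant M\text{ a.e.}\big\}.
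\]

\subsection{Main result}
The quantitative bounds rely on the two controllability notions of \cite{EG}.

\begin{definition}[Interpolation]\label{def:interp}
Let $T_0>0$.
\begin{enumerate}
\item[(i)] The system \emph{interpolates} the data in time $T_0$ if the state $\hat\bx$ of some control $\hat u\in L^\infty(0,T_0;\R^{d_u})$ satisfies $\E(\hat\bx(T_0))=0$.
\item[(ii)] The system \emph{asymptotically interpolates} the data if the state $\hat\bx$ of some control $\hat u\in L^\infty(\R_+;\R^{d_u})$ satisfies $\E(\hat\bx(t))\leqslant h(t)$ for all $t\geqslant T_0$, where $h$ is smooth on $[T_0,+\infty)$, $\dot h<0$, and $h(t)\to0$ as $t\to+\infty$.
\end{enumerate}
\end{definition}

In (ii), the inverse $h^{-1}$ is defined on $(0,h(T_0)]$. To cover short horizons too, we set $h^{-1}(r):=T_0$ for $r>h(T_0)$. Thus $h(h^{-1}(r))\leqslant r$ for every $r>0$.

\begin{theorem}[Esteve-Yag\"ue and Geshkovski]\label{thm:main}
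Let Assumptions \ref{ass:f} and \ref{ass:E} hold, and let $T,M>0$. Let $u_T$ be any minimizer of $\J$ over $\Uad$, with state $\bx_T$. Then there is $T^*\in[0,T]$, positive unless $u_T=0$ a.e., such that
\begin{equation}\label{eq:sparse}
\|u_T(t)\|_1=
\begin{cases}
M&\text{for a.e. }t\in(0,T^*),\\
0&\text{for a.e. }t\in(T^*,T),
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:best}
\E(\bx_T(T^*))\leqslant\E(\bx_T(t))\qquad\text{for all }t\in[0,T].
\end{equation}
In addition, the following hold.
\begin{enumerate}
\item[(i)] If the system interpolates the data, then for some $\mathfrak{C}>0$ independent of $T$ and $M$,
\[
T^*\leqslant\mathfrak{C}\left(\frac1M+\frac1{M^2}\right),
\qquad
\E(\bx_T(T^*))\leqslant\frac{\mathfrak{C}}{T}\left(\frac1M+1\right).
\]
\item[(ii)] If the system asymptotically interpolates the data, then for some $\mathfrak{C}(M)>0$ independent of $T$,
\[
T^*\leqslant\frac{\mathfrak{C}(M)}{M}\,h^{-1}\!\left(\frac1T\right)+\frac1M,
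\qquad
\E(\bx_T(T^*))\leqslant\frac{\mathfrak{C}(M)}{T}\,h^{-1}\!\left(\frac1T\right)+\frac1T.
\]
\end{enumerate}
In both cases, if $\E(\bx^0)>0$ and $M$ is fixed, then $T^*>0$ for all sufficiently large $T$.
\end{theorem}

\textit{Sketch of the proof.}
Run along the optimal trajectory, going faster wherever the constraint leaves room, and stop at the first point of least risk. The time gained is now spent at the least risk instead of a strictly larger one, and the penalty on the discarded part of the control is saved. By optimality both gains are zero, which is \eqref{eq:sparse}. The bounds come from running along $\hat\bx$ instead.

\subsection{Discussion}

\begin{remark}[The case $T^*=0$]
The statement in \cite{EG} has $T^*\in(0,T]$. This is incompatible with \eqref{eq:sparse} when $u_T=0$, and that case does occur. Take the first equation in \eqref{eq:examples} with $d=n=m=1$, $\sigma=\tanh$, $P=\mathrm{Id}$, $\mathrm{loss}(x,y)=|x-y|$ and $(x^{(1)},y^{(1)})=(1,0)$. The control $(w,b)\equiv(0,-1)$ interpolates in time $1$. But $|\dot\bx|\leqslant\|u\|_1$ gives $\E(\bx(t))\geqslant1-\|u\|_{L^1}$, whence
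\[
\J(u)\geqslant\J(0)+(1-T)\|u\|_{L^1}.
\]
For $T<1$ the only minimizer is therefore $0$. So the exception in Theorem \ref{thm:main} is necessary. For every nonzero minimizer, we obtain the statement of \cite{EG} in full.
\end{remark}

\begin{remark}[Comparison with the original proof]
To prove saturation, \cite[Section 3.1]{EG} approximates a set of unsaturated times by finitely many intervals and modifies the control on the discrepancy. It then estimates the perturbed state and risk by Gr\"onwall's inequality and the Lipschitz bound on the loss, and locates the first minimum of the perturbed risk. Finally, it accelerates by induction on the intervals and balances the gain against the errors. Three further competitors give the vanishing, (i) and (ii). Lemma \ref{lem:clock} replaces all of these constructions.
\end{remark}

\begin{remark}[Two-layer dynamics]
Consider $\dot\bx_i=w^2\sigma(w^1\bx_i)$ with $\sigma$ positively $1$-homogeneous and $u=(w^1,w^2)$. The case of the penalty
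\[
N(u):=\|w^1\|_1^{1/\alpha}+\|w^2\|_1^{1/(1-\alpha)},\qquad\alpha\in(0,1),
\]
is left open in \cite[Remark 3]{EG}. Theorem \ref{thm:main} holds for this system, with $N$ replacing $\|\cdot\|_1$ in the cost, in the constraint and in \eqref{eq:sparse}. Indeed, $N$ is continuous, has bounded sublevel sets and vanishes only at $0$. The dilations $D_\lambda u:=(\lambda^\alpha w^1,\lambda^{1-\alpha}w^2)$ satisfy
\[
\ff(\bx,D_\lambda u)=\lambda\,\ff(\bx,u),\qquad N(D_\lambda u)=\lambda N(u).
\]
Section \ref{sec:proofs} thus applies word for word, with $N$ for $\|\cdot\|_1$ and $D_{1/\rho}u$ for $u/\rho$.
\end{remark}

\subsection{Related work}
We take from \cite{EG} the definition of $T^*$, the idea of accelerating and then stopping, and the comparison with a rescaled interpolating control. Rescaling by a constant factor also appears in \cite{EGPZ}; see \cite{GZ} for a survey of the surrounding turnpike theory.

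Variable changes of time are classical. They underlie the arclength parametrization of admissible curves \cite[Chapter 3]{ABB}. Treating the rate of the clock as an extra control is a standard device in proofs of the maximum principle, associated with Dubovitskii and Milyutin; see \cite[Section 4]{DO} for an instance. Our contribution is the observation that one explicit clock and one inequality suffice for the whole theorem.

More recently, Jha and George \cite{JG} have stated a similar sparsity result for semiautonomous neural ODEs, in a work based on dissipativity, adjoint bounds and time rescaling. For discrete residual networks, P\"uttschneider, Heilig, Fischer and Faulwasser \cite{PHFF} bound the number of layers with large loss by comparison with a reference network. We know of no earlier proof of Theorem \ref{thm:main} other than that of \cite{EG}. No result from these works is used below.

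\section{Proofs}\label{sec:proofs}

\subsection{Preliminary result}
In the following lemma, a piece of trajectory that originally took time $\mathrm{d}t$ is traversed in time $\rho(t)\diff t$. This multiplies its contribution to the integrated risk by $\rho(t)$, and leaves its penalty unchanged. We write $a_+:=\max\{a,0\}$.

\begin{lemma}[Change of clock]\label{lem:clock}
Let $T,M>0$ and $\tau\geqslant0$, and let $\bx$ be the state of $u\in L^\infty(0,\tau;\R^{d_u})$. Let $\rho\in L^\infty(0,\tau)$ satisfy $\rho>0$ and $\|u\|_1\leqslant M\rho$ a.e., and set $S:=\int_0^\tau\rho\diff t$. Then there is $v\in\Uad$ with
\begin{equation}\label{eq:key}
\J(v)\leqslant\int_0^\tau\Big(\rho\,\E(\bx)+\|u\|_1\Big)\diff t+(T-S)_+\,\E(\bx(\tau)).
\end{equation}
\end{lemma}

\begin{proof}
Choose bounded Borel representatives of $u$ and $\rho$ for which the hypotheses hold everywhere. The clock $\varphi(t):=\int_0^t\rho(r)\diff r$ is continuous and strictly increasing, hence a homeomorphism of $[0,\tau]$ onto $[0,S]$. For bounded Borel $g$ and $t\in[0,\tau]$, we have the substitution rule
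\begin{equation}\label{eq:subst}
\int_0^{\varphi(t)}g(s)\diff s=\int_0^t g(\varphi(r))\,\rho(r)\diff r.
\end{equation}
(The two sides integrate $g$ against finite measures that agree on intervals.) Define $\bz$ and $v$ on $\R_+$ by
\[
(\bz(s),v(s)):=
\begin{cases}
\big(\bx(t),\,u(t)/\rho(t)\big)&\text{if }s=\varphi(t)\text{ with }t\in[0,\tau],\\
\big(\bx(\tau),\,0\big)&\text{if }s>S.
\end{cases}
\]
Then $\bz$ is continuous, $v$ is Borel, and $\|v\|_1\leqslant M$. By \eqref{eq:subst} and homogeneity,
\[
\int_0^{\varphi(t)}\ff(\bz,v)\diff s=\int_0^t\ff(\bx,u)\diff r=\bz(\varphi(t))-\bx^0\qquad\text{for }t\in[0,\tau].
\]
Since $\ff(\cdot,0)\equiv0$, it follows that $\bz$ is the state of $v$ on all of $\R_+$. The running cost $\E(\bz)+\|v\|_1$ is nonnegative, and equals $\E(\bx(\tau))$ after time $S$. Hence
\[
\J(v)\leqslant\int_0^S\Big(\E(\bz)+\|v\|_1\Big)\diff s+(T-S)_+\,\E(\bx(\tau)),
\]
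and \eqref{eq:subst} turns this into \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $e^*$ be the minimum of the continuous function $e(t):=\E(\bx_T(t))$ on $[0,T]$, and let $T^*$ be the first time at which it is attained. Then \eqref{eq:best} holds, and $e>e^*$ on $[0,T^*)$.

\smallskip
\textbf{Sparsity.} Apply Lemma \ref{lem:clock} to $u_T$, with $\tau=T^*$ and
\[
\rho:=\frac12\left(1+\frac{\|u_T\|_1}{M}\right).
\]
This is allowed, since $\rho>0$ and $\|u_T\|_1/M\leqslant\rho\leqslant1$ a.e. Moreover,
\[
T-S=\int_0^{T^*}(1-\rho)\diff t+(T-T^*)\geqslant0.
\]
Optimality and \eqref{eq:key} therefore give
\[
0\geqslant\J(u_T)-\J(v)\geqslant\int_0^{T^*}(1-\rho)(e-e^*)\diff t+\int_{T^*}^T\Big(e-e^*+\|u_T\|_1\Big)\diff t.
\]
Both integrands are nonnegative, so both vanish a.e. On $(0,T^*)$, where $e>e^*$, this means $\rho=1$, that is, $\|u_T\|_1=M$. On $(T^*,T)$ it forces $u_T=0$. This proves \eqref{eq:sparse}, and shows that $T^*>0$ unless $u_T=0$ a.e.

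\smallskip
\textbf{Proof of (i) and (ii).} Take $\hat u$ and $\hat\bx$ from Definition \ref{def:interp}. They are defined on $I=[0,T_0]$ in case (i), and on $I=\R_+$ in case (ii). The function $\E(\hat\bx)$ is bounded on $I$, since it is continuous and, in case (ii), tends to $0$. Fix a common bound $K\geqslant1$ for $\E(\hat\bx)$ and $\|\hat u\|_1$, independent of $T$ and $M$. By \eqref{eq:sparse}, optimality, and Lemma \ref{lem:clock} applied to $\hat u$ with $\rho\equiv K/M$,
\begin{equation}\label{eq:bound}
MT^*+Te^*\leqslant\J(u_T)\leqslant K^2\left(\frac1M+1\right)\tau+T\,\E(\hat\bx(\tau))\qquad\text{for all }\tau\in I.
\end{equation}
Each of the nonnegative terms $MT^*$ and $Te^*$ is thus bounded by the right-hand side.
\begin{itemize}
\item In case (i), take $\tau=T_0$. The last term vanishes, and both bounds follow with $\mathfrak{C}=K^2T_0$.
\item In case (ii), take $\tau=h^{-1}(1/T)$. The last term is at most $Th(\tau)\leqslant1$, and both bounds follow with $\mathfrak{C}(M)=K^2(1/M+1)$.
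\end{itemize}

Finally, suppose $\E(\bx^0)>0$. In either case we can fix $\tau\in I$ such that $\delta:=\E(\bx^0)-\E(\hat\bx(\tau))>0$. If $T^*=0$, then $e^*=\E(\bx^0)$, and \eqref{eq:bound} gives $T\leqslant K^2(1/M+1)\tau/\delta$. Hence $T^*>0$ for all larger $T$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\subsection{Epilogue}
The theorem rests on the fact that the dynamics and the penalty scale in the same way under a change of clock. The fastest admissible clock would be $\rho=\|u_T\|_1/M$, which corresponds to arclength, but it need not be invertible. Averaging this rate with $1$ makes the clock invertible, and still gains time wherever the constraint is slack.

\subsection{Outlook}
The argument leaves two questions untouched.
\begin{enumerate}
\item[\textbf{1.}] Like \cite[Theorem 2.1]{EG}, Theorem \ref{thm:main} describes minimizers without asserting that they exist. We do not address their existence for the second equation in \eqref{eq:examples}, a question raised in \cite{EG}.
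\item[\textbf{2.}] With a drift term, or on a fixed time grid, a trajectory can in general no longer be retraced exactly at another speed. It would be interesting to find a version of \eqref{eq:key} with a useful error term in those settings.
\end{enumerate}

\end{document}
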